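\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

\title{Masked Matrix Separation up to the Basis Pursuit Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nuclear norm plus $\ell_1$ minimization can separate $L_0+HS_0$ only if basis pursuit would recover $S_0$ from $HS_0$ alone. For random supports and signs, we prove that this necessary condition gives the exact density threshold for large classes of deterministic masks $H$. For well conditioned convolution masks, and other masks with a transitive symmetry, the two thresholds agree up to nearly linear rank under a mild coherence condition. Without symmetry, they agree up to a rank determined by the null space of $H$, and this rank is optimal up to logarithms. For a completely arbitrary mask, we construct a preconditioner that transfers the success of basis pursuit to separation from a random background. All recovery guarantees are stable under noise. The main step shows that approximate dual certificates of basis pursuit can be found in every convex body whose polar has small Gaussian width.
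\end{abstract}

\section{Introduction}

In the masked matrix separation problem of Chen and Wang \cite{CW25}, one knows a mask $H\in\R^{m\times p}$ and observes
\[
M_0=L_0+HS_0,
\]
where $L_0\in\R^{m\times n}$ has low rank and $S_0\in\R^{p\times n}$ is sparse. The two components are estimated by
\begin{equation}\label{equ:p}
(\hat S,\hat L)=\argmin_{S,L}\ \gamma\|S\|_1+\|L\|_*,\quad\text{subject to }L+HS=M_0.
\end{equation}
We ask how dense $S_0$ can be for a given mask.

There is one obvious limit. If $(S_0,L_0)$ solves \eqref{equ:p}, then each column $x$ of $S_0$ solves the basis pursuit problem
\begin{equation}\label{equ:bp}
\min_z\|z\|_1,\quad\text{subject to }Hz=Hx,
\end{equation}
since otherwise replacing that column would lower the objective. So the density of $S_0$ cannot exceed the density $\rho_*(H)$ at which \eqref{equ:bp} starts to fail. We show that this limit is attained. In other words, an unknown incoherent background, of arbitrary magnitude and large rank, costs asymptotically nothing in sparsity.

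\subsection{Applications}

The masks that motivated the problem are convolutions. In electrodermal activity (EDA) analysis, $H$ convolves sparse events with a response kernel \cite{CW25,EDA26}. In video processing, one observes $H(B_0+S_0)$, where $H$ blurs both a background $B_0$ and a foreground $S_0$ \cite{CD25}. The same model describes network traffic anomalies and undersampled dynamic imaging \cite{MMG13}. In these settings the mask is dictated by the application, so we want guarantees for a given deterministic $H$.

\subsection{Related Work and Contributions}

The case $H=I$ is robust PCA \cite{C11,CLMW11}. With random signs, it tolerates every density below $1$ at nearly linear rank \cite{G10}. For other masks, sufficient conditions were given by Mardani, Mateos and Giannakis \cite{MMG13}, by Rambhatla et al.\ \cite{R20}, and in \cite{CW25} through a restricted infinity norm property (RINP). Chen and Deen \cite{CD25} extended the last result to masks preconditioned to have condition number $1$. In each of these works, the admissible sparsity decays polynomially with the rank $r$. For instance, \cite{CW25} allows about $n^{3/2}/r$ nonzero entries for an $n\times n$ Gaussian mask.

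The guarantees of \cite{WGMM13} and the sharp demixing thresholds of \cite{MT14,ALMT14} need a random operator on the whole matrix space, which a mask does not provide. For basis pursuit alone, recent work gives linear sparsity for subsampled unitary matrices \cite{CZ26} and a criterion for a frame to have the Gaussian threshold \cite{Proj26}. Our results carry such information about $\rho_*(H)$ over to \eqref{equ:p}. They also apply when the value of $\rho_*(H)$ is unknown.

To summarize them, suppose that $m,n,p$ are comparable and that the density stays a fixed distance below $\rho_*(H)$.
\begin{itemize}
\item Let $H$ be a well conditioned convolution mask, or more generally a transitive mask, with $\|I-G^TH\|_\infty\le c/\log^3p$ for some $G$ of bounded spectral norm. Then \eqref{equ:p} succeeds for incoherent backgrounds of rank up to $p/\mathrm{polylog}(p)$ (Theorem \ref{thm:main}). The hypothesis is a version of RINP for a single nonzero entry.
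\item Let $H$ be any well conditioned mask whose null vectors satisfy $\|z\|_1\ge\sqrt s\|z\|_2$. Then the same holds up to rank $s/\mathrm{polylog}(p)$. For some such masks, \eqref{equ:p} fails for every $\gamma$ and every background of rank above $Cs$ (Proposition \ref{pro:lower}).
\item Every mask of rank comparable to $p$ has a preconditioner with which \eqref{equ:p} matches columnwise basis pursuit, for random backgrounds of rank up to order $\sqrt p/\log p$ (Theorem \ref{thm:all}).
\end{itemize}
We also obtain a noise guarantee for \eqref{equ:p}, a question left open in \cite{CW25}. We do not determine the threshold at rank proportional to the dimension, and we have not optimized the logarithms.

The difficulty is that near $\rho_*(H)$ we have no formula for a dual certificate of \eqref{equ:bp}. We know only that one exists, and the certificates of different columns might align and form a matrix of large spectral norm. We prove that they can be chosen not to align. The proof combines Maurey's sampling method, Marton's coupling \cite{M96}, and the revealment inequality of Schramm and Steif \cite{SS10}.

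\section{Main Results}

\subsection{Notations and Preliminaries}

For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_*$ is the nuclear norm. The columns of $H$ are $h_i$, and $H^\dagger$ is its pseudoinverse. We write $c$ and $C$ for small and large positive absolute constants, which may change between occurrences. Throughout,
\[
N=\max\{m,n,p,3\},\qquad \delta\in[1/N,1),\qquad \eps=\delta/20.
\]
Here $\delta$ is the distance to the threshold.

Let $L_0=U\Sigma V^T$ be a reduced SVD of rank $r$. The projection onto the tangent space $\Tc$ at $L_0$ is
\begin{equation}\label{equ:pt}
P_\Tc(Y)=UU^TY+(I-UU^T)YVV^T.
\end{equation}
As in \cite{CW25}, put $\beta(U,H)=\max_i\|U^Th_i\|_2$ and $\beta(V)=\max_j\|V^Te_j\|_2$.

Let $\pi_\rho$ be the distribution on $\{0,\pm1\}$ that gives mass $\rho/2$ to each of $\pm1$. We say that $S_0$ follows the \textbf{random sign model} with density $\rho$ if the entries of $\sign(S_0)$ are independent with law $\pi_\rho$. The magnitudes are arbitrary, and may depend on the signs and on $L_0$.

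For $x\in\{0,\pm1\}^p$, the directional derivative of the $\ell_1$ norm is
\[
F(x,z)=\max_{v\in\partial\|x\|_1}\langle v,z\rangle=\sum_if(x_i,z_i),\qquad f(a,t)=|t|-2|t|\mathbf 1_{\{at<0\}}.
\]
We use the same notation for matrices. Note that $|F(x,z)|\le\|z\|_1$ and that $f$ is $1$-Lipschitz in $t$. A vector with sign pattern $x$ solves \eqref{equ:bp} if and only if $x$ has a \emph{certificate}, that is, a $y$ with $H^Ty\in\partial\|x\|_1$. The $\ell_\infty$ distance from $H^Ty$ to $\partial\|x\|_1$ equals
\begin{equation}\label{equ:err}
\err(x,y)=\max_{\|z\|_1\le1}\{\langle y,Hz\rangle-F(x,z)\}.
\end{equation}
It is convex in $y$, and $\err(-x,-y)=\err(x,y)$.

\begin{definition}
Let $\eta_H(\rho)$ be the probability that $x\sim\pi_\rho^p$ has no certificate. The \emph{basis pursuit threshold} of $H$ is
\[
\rho_*(H)=\max\{\rho\in[0,1]:\eta_H(\rho)\le1/2\}.
\]
\end{definition}
A certificate remains valid when entries of $x$ are set to zero, so $\eta_H$ is nondecreasing.

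The Gaussian width of $B\subset\R^m$ is $w(B)=\E\sup_{u\in B}\langle g,u\rangle$, with $g$ standard normal. If $B$ is a symmetric convex body, then $\|\cdot\|_B$ is the norm with unit ball $B$, $B^\circ$ is its polar, and $\sup_{u\in B}\|u\|_2\le Cw(B)$. We use four standard facts.
\begin{enumerate}
\item[(F1)] \emph{Talagrand's inequality} \cite[Chapter 4]{L01}. Let $x$ have independent coordinates. Suppose that for each $x$ there is $a\ge0$ with $\|a\|_2\le b$ such that $Z(x)\le Z(x')+\sum_ia_i\mathbf 1_{\{x_i\ne x_i'\}}$ for all $x'$. Then $\Pr(|Z-M|\ge t)\le4e^{-t^2/4b^2}$ for any median $M$ of $Z$.
\item[(F2)] \emph{Sudakov's inequality} \cite[Chapter 7]{V18}. A $\tau$-separated subset of $B$ has at most $\exp(Cw(B)^2/\tau^2)$ points.
\item[(F3)] \emph{Talagrand's comparison theorem} \cite[Chapter 8]{V18}. If a centered process $(\xi_u)_{u\in B}$ has increments of subgaussian norm at most $b\|u-u'\|_2$, then $\E\sup_u\xi_u\le Cb\,w(B)$.
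\item[(F4)] \emph{Matrix Chernoff inequality} \cite{T12}. Let $Y\in\R^{m\times n}$ have independent columns with $\|y_j\|_2\le R_0$ and $\|\E y_jy_j^T\|\le\sigma^2$. Then $\|Y\|^2\le C(n\sigma^2+R_0^2\log N)$ with probability at least $1-N^{-11}$.
\end{enumerate}

\subsection{Separable Conditions}

We say that \eqref{equ:p} \emph{separates $(S_0,L_0)$ stably} if, for all $\Delta\in\R^{p\times n}$,
\begin{equation}\label{equ:sharp}
\gamma\|S_0+\Delta\|_1+\|L_0-H\Delta\|_*\ge\gamma\|S_0\|_1+\|L_0\|_*+\frac{\delta\gamma}4\|\Delta\|_1.
\end{equation}
Then $(S_0,L_0)$ is the unique optimizer. Moreover, if $M_0$ is replaced by $M_0+E$, the triangle inequality shows that every optimizer satisfies
\[
\|\hat S-S_0\|_1\le\frac{8\|E\|_*}{\delta\gamma}.
\]

Our first lemma turns a gap in density into a margin in the $\ell_1$ norm. Its proof replaces one coordinate at a time, as in the contraction principle \cite{LT91}.

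\begin{lemma}\label{lem:compare}
Let $\rho+\delta\le1$, $x\sim\pi_\rho^d$ and $x'\sim\pi_{\rho+\delta}^d$. For every continuous function $\phi$ on a nonempty compact set $\Cc\subset\R^d$,
\[
\E\max_{z\in\Cc}\Big\{\phi(z)+\frac\delta2\|z\|_1-F(x,z)\Big\}
\le\E\max_{z\in\Cc}\Big\{\phi(z)-\Big(1+\frac\delta2\Big)F(x',z)\Big\}.
\]
\end{lemma}
\begin{proof}
We replace $\frac\delta2|z_i|-f(x_i,z_i)$ by $-(1+\frac\delta2)f(x_i',z_i)$ for one $i$ at a time. Condition on the other coordinates, and let $t=t(x_i)$ be the $i$th entry of a maximizer before the replacement. The same point can be used after the replacement. So it suffices to couple $x_i'\sim\pi_{\rho+\delta}$ with $t$ in such a way that
\begin{equation}\label{equ:one}
(1+\delta/2)\,\E f(x_i',t)\le\E f(x_i,t)-(\delta/2)\,\E|t|.
\end{equation}

Write $t$ as a nondecreasing function of a uniform variable on $[0,1]$. Let $x_i'=1$ on the initial interval of length $(\rho+\delta)/2$, let $x_i'=-1$ on the final interval of that length, and let $x_i'=0$ elsewhere. Put
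\[
a=\E|t|,\qquad b(\rho)=\int_0^{\rho/2}t^-+\int_{1-\rho/2}^1t^+,\qquad b=b(\rho)\le a.
\]
Then $\E f(x_i,t)\ge a-2b$ by rearrangement, and $\E f(x_i',t)=a-2b(\rho+\delta)$. Since $t^-$ is nonincreasing and $t^+$ is nondecreasing, $b(\rho+\delta)\ge b+\frac\delta2(a-b)$. The left side of \eqref{equ:one} is therefore at most
\[
\Big(1+\frac\delta2\Big)\big(a-2b-\delta(a-b)\big)=a-2b-\frac\delta2a-\frac{\delta^2}2(a-b),
\]
which proves \eqref{equ:one}.
\end{proof}

Because of this margin, approximate certificates for single columns are enough for exact separation. The next proposition makes no assumption on $H$.

\begin{proposition}\label{pro:dual}
Let $L_0$ be fixed and let $S_0$ follow the random sign model with density $\rho\le1-\delta$. Let $y:\{0,\pm1\}^p\to\R^m$ be an odd map with $\|y(x)\|_2\le R_0$. For $x\sim\pi_{\rho+\delta}^p$, suppose that $\|\E\, y(x)y(x)^T\|\le\sigma^2$ and that
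\begin{equation}\label{equ:good}
\err(x,y(x))\le\eps,\qquad\|H^TUU^Ty(x)\|_\infty\le\eps/2
\end{equation}
with probability at least $1-\eta$. If $\gamma>0$ and
\[
\beta(V)\le\frac{c\delta}{\sqrt{\log N}},\qquad
\frac{\|H^TUV^T\|_\infty}{\eps}\le\gamma\le\frac c{\sqrt{n\sigma^2+R_0^2\log N}},
\]
then \eqref{equ:p} separates $(S_0,L_0)$ stably with probability at least $1-30(n\eta+N^{-10})/\delta$.
\end{proposition}
\begin{proof}
Redefine $y$ to be $0$ where \eqref{equ:good} fails. It is still odd, and the bounds $R_0$ and $\sigma$ still hold. Let $X'$ have independent columns $x_j'\sim\pi_{\rho+\delta}^p$, and let $Y$ have columns $y_j=y(x_j')$.

The $(i,j)$ entry of $H^T(I-UU^T)YVV^T$ is
\[
\sum_l\langle(I-UU^T)h_i,y_l\rangle(VV^T)_{lj}.
\]
The inner products are independent, centered and bounded by $2$, and $\sum_l(VV^T)_{lj}^2\le\beta(V)^2$. By Hoeffding's inequality, \eqref{equ:pt} and (F4), outside an event of probability at most $\eta'=n\eta+N^{-10}$ we have
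\[
\max_j\err(x_j',y_j)\le\eps,\qquad\|H^TP_\Tc(Y)\|_\infty\le\eps,\qquad\|Y\|\le\frac1{2\gamma}.
\]
When these hold, \eqref{equ:err} gives for every $\Delta$
\[
-F(X',\Delta)\le\eps\|\Delta\|_1-\langle Y,H\Delta\rangle\le2\eps\|\Delta\|_1+\frac1{2\gamma}\|P_{\Tc^\perp}(H\Delta)\|_*.
\]

Apply Lemma \ref{lem:compare} to $X=\sign(S_0)$ and $X'$ on the unit $\ell_1$ ball, with
\[
\phi(\Delta)=-3\eps\|\Delta\|_1-\gamma^{-1}\|P_{\Tc^\perp}(H\Delta)\|_*.
\]
The maximum on the right is $0$ outside the exceptional event, and is always at most $3/2$. The maximum on the left is nonnegative. By Markov's inequality, it is at most $\eps$ with probability at least $1-30\eta'/\delta$. Since $\delta/2=10\eps$, homogeneity then gives
\begin{equation}\label{equ:margin}
F(X,\Delta)+\gamma^{-1}\|P_{\Tc^\perp}(H\Delta)\|_*\ge6\eps\|\Delta\|_1\quad\text{for all }\Delta.
\end{equation}
The subgradient inequalities for the two norms are
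\begin{align*}
\|S_0+\Delta\|_1&\ge\|S_0\|_1+F(X,\Delta),\\
\|L_0-H\Delta\|_*&\ge\|L_0\|_*-\langle H^TUV^T,\Delta\rangle+\|P_{\Tc^\perp}(H\Delta)\|_*.
\end{align*}
Together with \eqref{equ:margin} and $\|H^TUV^T\|_\infty\le\eps\gamma$, they yield \eqref{equ:sharp}.
\end{proof}

We now describe the masks for which we can construct such a map $y$.

\begin{definition}
A mask $H$ is \emph{transitive} if the signed permutation matrices that commute with $H^TH$ act transitively on the $p$ coordinates. For $1\le s\le p$, a subspace of $\R^p$ is \emph{$s$-spread} if each of its vectors satisfies $\|z\|_1\ge\sqrt s\|z\|_2$.
\end{definition}

Every circular convolution, in any dimension, is transitive. So is every Fourier sampling operator, written in real form.

\begin{definition}\label{def:adm}
Let $K\ge1$, $\|H\|\le1$ and $\|H^\dagger\|\le K$. We call $H$ \emph{admissible with constant $\Lambda$} in either of the following cases.
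\begin{enumerate}[(a)]
\item $H$ is transitive, there is $G\in\R^{m\times p}$ with
\[
\|G\|\le K,\qquad\|I-G^TH\|_\infty\le\lambda:=\frac{c\delta^2}{\log^3N},
\]
and $\Lambda=CK^2\delta^{-4}\log^4N$.
\item $\ker(H)$ is $s$-spread with $s\ge C\delta^{-2}\log N$, and $\Lambda=CK\delta^{-2}\sqrt{(p/s)\log N}$.
\end{enumerate}
\end{definition}

The preconditioning of \cite{CD25} gives $\|H\|=\|H^\dagger\|=1$. It preserves transitivity, the null space and $\rho_*(H)$. The next proposition is the core of the paper, and is proved in Section \ref{sec:cert}.

\begin{proposition}\label{pro:body}
Let $H$ be admissible with constant $\Lambda$, and let $x\sim\pi_{\rho'}^p$ with $\rho'\le\rho_*(H)$. For every symmetric convex body $B\subset\R^m$ with $w(B)\le1/\Lambda$,
\[
\Pr\Big(\min_{y\in B^\circ}\err(x,y)>\eps/2\Big)\le N^{-20}.
\]
\end{proposition}

This statement has the form of Banaszczyk's vector balancing theorem \cite{B98}. The minimax step in the next proof follows an idea used in that setting in \cite{DGLN19}.

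\begin{theorem}\label{thm:main}
Let $H$ be admissible with constant $\Lambda$, and let $S_0$ follow the random sign model with density $\rho$.
\begin{enumerate}[(i)]
\item Suppose $\rho\le\rho_*(H)-\delta$. Let $L_0$ be any fixed matrix and $\gamma>0$ any number with
\begin{equation}\label{equ:inc}
\begin{gathered}
\max\{\beta(U,H),\beta(V)\}\le\frac{c\delta}{\Lambda\sqrt{\log N}},\\
\frac{20}\delta\|H^TUV^T\|_\infty\le\gamma\le\frac c{\Lambda\sqrt{n+m\log N}}.
\end{gathered}
\end{equation}
Then, with probability at least $1-N^{-5}$, \eqref{equ:p} separates $(S_0,L_0)$ stably. In particular, $(S_0,L_0)$ is its unique optimizer.
\item Suppose $\rho>\rho_*(H)$. Then, with probability at least $1-2^{-n}$, there are no $L_0$ and $\gamma>0$ for which $(S_0,L_0)$ is an optimizer of \eqref{equ:p}.
\end{enumerate}
\end{theorem}
\begin{proof}
Optimality requires each of the $n$ independent columns of $\sign(S_0)$ to have a certificate. This has probability $(1-\eta_H(\rho))^n$, which proves (ii).

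For (i), let $x\sim\pi_{\rho+\delta}^p$. Let $\mathcal Y$ be the set of odd maps $y:\{0,\pm1\}^p\to\R^m$ that satisfy
\[
\|y(x)\|_2\le3\Lambda\sqrt m,\qquad\|H^TUU^Ty(x)\|_\infty\le\eps/2\qquad\text{for all }x,
\]
and $\E(\err(x,y(x))-\eps/2)_+\le N^{-20}$. This is a compact convex subset of a finite dimensional space.

Fix $\Theta\succeq0$ with trace $1$, and let $B_2$ be the Euclidean unit ball. Let $B$ be the convex hull of the three sets
\[
\frac1{3\Lambda}\Theta^{1/2}B_2,\qquad\frac1{3\Lambda\sqrt m}B_2,\qquad\Big\{\pm\frac2\eps UU^Th_i:i\le p\Big\}.
\]
Each has Gaussian width at most $1/(3\Lambda)$, the last one by \eqref{equ:inc}. So $w(B)\le1/\Lambda$. Let $y(x)$ be the minimizer of $\err(x,\cdot)$ over $B^\circ$ that has least Euclidean norm. This map is odd, and $\err(x,y(x))\le\err(x,0)\le1$. By Proposition \ref{pro:body}, it belongs to $\mathcal Y$. It also satisfies $\E\,y^T\Theta y\le9\Lambda^2$.

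The quantity $\E\,y^T\Theta y$ is convex in $y$ and linear in $\Theta$. By the minimax theorem, one $y\in\mathcal Y$ works for all $\Theta$, that is, $\|\E\,yy^T\|\le9\Lambda^2$. By Markov's inequality, it satisfies \eqref{equ:good} with $\eta=2N^{-20}/\eps$. Proposition \ref{pro:dual} completes the proof.
\end{proof}

\begin{remark}
Suppose that the signs of $S_0$ are prescribed, for instance all positive, and only its support is random. Then part (i) holds at half the density, by the argument of \cite{CLMW11}. Indeed, keep those entries of $X\sim\pi_\rho^{p\times n}$ that have the prescribed sign. This gives density $\rho/2$, and it can only increase $F(X,\Delta)$ in \eqref{equ:margin}.
\end{remark}

\subsection{Certificates in Convex Bodies}\label{sec:cert}

This section proves Proposition \ref{pro:body}. Write $\pi=\pi_{\rho'}$, $w=w(B)$ and $R=K\sqrt p$. By \eqref{equ:err} and the minimax theorem,
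\begin{equation}\label{equ:minmax}
\min_{y\in B^\circ}\err(x,y)=\max_{\|z\|_1\le1}\{-F(x,z)-\|Hz\|_B\}.
\end{equation}
The maximum is nonnegative, so a maximizer has $Hz\in B$. Hence \eqref{equ:minmax} is at most
\[
Z(x)=\max_{z\in\Cc}\{-F(x,z)\}\ge0,\qquad\Cc=\{z:\|z\|_1\le1,\ Hz\in B\}.
\]
It suffices to prove
\begin{equation}\label{equ:goal}
\max_{z\in\Cc}\|z\|_2\le\frac{c\delta}{\sqrt{\log N}}\qquad\text{and}\qquad\E Z\le\frac\eps8.
\end{equation}
Indeed, the median of $Z$ is then at most $\eps/4$, and (F1) applies with $a_i=2|z_i|$ for a maximizer $z$.

If $\ker(H)$ is $s$-spread, then every $z\in\R^p$ satisfies
\begin{equation}\label{equ:width}
\|z\|_2\le\frac{\|z\|_1+2R\|Hz\|_2}{\sqrt s}.
\end{equation}
To see this, let $z'=H^\dagger Hz$. Then $\|z'\|_2\le K\|Hz\|_2$, and $\sqrt s\|z-z'\|_2\le\|z\|_1+\sqrt p\|z'\|_2$.

Let $y_0(x)$ be the minimizer of $\err(x,\cdot)$ over $\{\|y\|_2\le R\}$ that has least norm. This map is odd, so $\E y_0=0$. The following lemma is our only use of the assumption $\rho'\le\rho_*(H)$.

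\begin{lemma}\label{lem:base}
We have $\E\err(x,y_0(x))\le C\sqrt\lambda$ in case (a), and $\E\err(x,y_0(x))\le C/\sqrt s$ in case (b).
\end{lemma}
\begin{proof}
If $x$ has a certificate, then its projection onto the range of $H$ is a certificate of norm at most $R$. So $0$ is a median of $\err(x,y_0(x))$. Use \eqref{equ:minmax} with the Euclidean ball of radius $1/R$ in place of $B$. In case (b), a maximizer has $\|z\|_2\le3/\sqrt s$ by \eqref{equ:width}, and (F1) gives the claim.

In case (a), a null vector satisfies $\|z\|_2^2=\langle z,(I-G^TH)z\rangle\le\lambda\|z\|_1^2$. If $\ker(H)\ne\{0\}$, this forces $1/\lambda\le p$, and the preceding argument applies with $s=1/\lambda$. If $\ker(H)=\{0\}$, every $x$ has a certificate.
\end{proof}

\subsubsection{When the null space of $H$ is spread}

The first part of \eqref{equ:goal} follows from \eqref{equ:width}, since $\|Hz\|_2\le Cw$ on $\Cc$.

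For the second part, let $\tau=\eps/(16R)$. Choose a maximal family $\{z_a\}\subset\Cc$ whose images $Hz_a$ are $\tau$-separated. The sets $\Cc_a=\{z\in\Cc:\|H(z-z_a)\|_2\le\tau\}$ cover $\Cc$. Put
\[
\xi_a=F(x,z_a)-\E F(x,z_a),\qquad Z_a=\xi_a+\max_{z\in\Cc_a}\{-F(x,z)\},
\]
so that $Z\le\max_aZ_a+\max_a(-\xi_a)$.

For $z\in\Cc_a$, \eqref{equ:err} gives $-F(x,z)\le\err(x,y_0)-\langle y_0,Hz_a\rangle+R\tau$. Thus $\E Z_a\le\eps/16+C/\sqrt s$. By \eqref{equ:width}, $\|z-z_a\|_2\le3/\sqrt s$ on $\Cc_a$, so (F1) applies to $Z_a$ with $b=6/\sqrt s$. Together with (F2), this gives
\[
\E\max_aZ_a\le\frac\eps{16}+\frac{C(1+w/\tau)}{\sqrt s}.
\]
For distinct $a,a'$, separation and \eqref{equ:width} give
\[
\|z_a-z_{a'}\|_2\le\frac3{\tau\sqrt s}\|Hz_a-Hz_{a'}\|_2.
\]
By Hoeffding's inequality, $\xi_a-\xi_{a'}$ has subgaussian norm at most $C\|z_a-z_{a'}\|_2$. So (F3) yields $\E\max_a(-\xi_a)\le Cw/(\tau\sqrt s)$. The conditions on $s$ and $\Lambda$ now give $\E Z\le\eps/8$, which proves case (b).

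\subsubsection{When $H$ is transitive}

Here $\ker(H)$ may contain vectors far sparser than $x$, so we work at all scales. We first show that a short description of $z\in\Cc$ locates its significant coordinates in a small set. This is in the spirit of the container method \cite{BMS15,ST15}. Keeping the $q$ largest coordinates would leave a tail of squared norm at most $1/q$, and the lemma gains a factor $\lambda$. Note that $K^2w^2\le\lambda$ by the choice of $\Lambda$.

\begin{lemma}\label{lem:container}
For each integer $q\ge1$, there is a list of at most $N^{Cq}$ pairs $(u,A)$, with $u\in\R^m$, $A\subset\{1,\dots,p\}$ and $|A|\le CK^2q/\lambda^2$, such that every $z\in\Cc$ satisfies
\[
\|Hz-u\|_2\le\frac{Cw}{\sqrt q},\qquad\|z_{A^c}\|_2^2\le\frac{C\lambda}q
\]
for some pair in the list.
\end{lemma}
\begin{proof}
By (F2), $B$ has a $Cw/\sqrt q$-net with at most $e^q$ points. Fix $z\in\Cc$ and a net point $u$ nearest to $Hz$. Put $\Phi=I-G^TH$, so that $\|\Phi\|\le2K$, and let
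\[
v=G^Tu+\Phi z=z+G^T(u-Hz).
\]
Then $\|v-z\|_2^2\le C\lambda/q$.

Round each $z_j$ independently and without bias to an adjacent multiple of $1/q$, and call the result $\tilde z$. We have $\E\|\tilde z\|_1\le1$ and $\E\|\tilde z-z\|_2^2\le1/q$. Put
\[
\tilde v=G^Tu+\Phi\tilde z,\qquad t=\lambda/q,\qquad A=\{i:|\tilde v_i|>t\}.
\]
If $i\in A$, then $|z_i|>t/2$ or $|\tilde v_i-z_i|>t/2$. Hence
\[
\E|A|\le\frac2t+\frac4{t^2}\E\|\tilde v-z\|_2^2\le\frac{CK^2q}{\lambda^2}.
\]

Each $\tilde v_i-v_i$ is a sum of independent centered variables bounded by $t$. So $\Pr(i\notin A)\le Ct/|v_i|$, by Lemma \ref{lem:ball} in the Appendix. Splitting according to whether $|v_i|\ge|z_i|/2$, we get
\[
\E\|z_{A^c}\|_2^2\le Ct\|z\|_1+4\|v-z\|_2^2\le C\lambda/q.
\]
By Markov's inequality, some outcome makes each of $\|\tilde z\|_1$, $|A|$ and $\|z_{A^c}\|_2^2$ at most four times the bound on its mean. The pair $(u,A)$ is determined by $u$ and the integer vector $q\tilde z$. There are at most $(2p+1)^{4q}$ integer vectors of $\ell_1$ norm at most $4q$.
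\end{proof}

For $z\in\Cc$ we have $\|z\|_2^2\le\lambda+K\|z\|_2\|Hz\|_2$, and hence $\|z\|_2^2\le C\lambda$. This is the first part of \eqref{equ:goal}.

To bound $\E Z$, fix for each $x$ a maximizer $z=z(x)\in\Cc$. For $1\le\ell\le J=\lceil\log_2N\rceil$, choose a pair for $z$ from Lemma \ref{lem:container} with $q=2^\ell$. Let $\omega_\ell$ be the sequence of the first $\ell$ pairs, $u_\ell$ the $\ell$th point, and $A_\ell$ the union of the first $\ell$ sets. Put $A_0=\emptyset$, and enlarge $A_J$ to $\{1,\dots,p\}$. Then $\omega_\ell$ is a function of $x$ with at most $N^{C2^\ell}$ values, and
\begin{equation}\label{equ:levels}
|A_\ell|\le k_\ell:=\frac{CK^22^\ell}{\lambda^2},\qquad
\|Hz-u_\ell\|_2\le\frac{Cw}{2^{\ell/2}},\qquad
\|z_{A_{\ell-1}^c}\|_2^2\le\frac{C\lambda}{2^\ell}.
\end{equation}

\paragraph{Removing the bias.}
Conditioning on $\omega_\ell$ biases $x$. We correct this with a version of Marton's coupling \cite{M96} that runs in $J$ stages.

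In stage $\ell$, first reveal $\omega_\ell$, and then reveal the $x_i$ with $i\in D_\ell=A_\ell\setminus A_{\ell-1}$ in increasing order. Let $\nu_i$ be the conditional law of $x_i$ given all that was revealed before it. Once $x_i$ is revealed, use fresh randomness to draw $\tilde x_i$ from the maximal coupling of $\nu_i$ and $\pi$. Thus
\[
\theta_i:=\Pr(\tilde x_i\ne x_i\mid x)=\Big(1-\frac{\pi(x_i)}{\nu_i(x_i)}\Big)_+.
\]
Earlier draws depend only on revealed data and independent randomness. So $\tilde x_i$ has law $\pi$ given the entire history before $x_i$ is revealed.

The function $t\log t-t+1$ is nonnegative, and is at least $(t-1)^2/(2t)$ for $t\ge1$. It follows that the conditional mean of $\theta_i^2$ is at most $2\KL(\nu_i\|\pi)$, where $\KL$ is relative entropy. Given $\omega_\ell$, the order of the coordinates through stage $\ell$ is fixed. The chain rule therefore gives
\[
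\E\sum_{i\in D_\ell}\theta_i^2\le2\,\E\KL\big(\mathrm{law}(x\mid\omega_\ell)\,\|\,\pi^p\big)\le C2^\ell\log N,
\]
because the expectation in the middle is the entropy of $\omega_\ell$. By \eqref{equ:levels} and the Cauchy--Schwarz inequality,
\begin{equation}\label{equ:couple}
\E|F(x,z)-F(\tilde x,z)|\le2\sum_{\ell=1}^J\E\sum_{i\in D_\ell}|z_i|\theta_i\le C\sqrt\lambda\log^{3/2}N.
\end{equation}

Let $\Fc_\ell$ be the history at the end of stage $\ell$. Take any function of $\tilde x$, and integrate out the coordinates not yet drawn against $\pi$. The result is a martingale along the procedure, since each new coordinate has conditional law $\pi$ and revealing $\omega_\ell$ leaves the value unchanged. Consequently $\tilde x\sim\pi^p$, and
\begin{equation}\label{equ:fresh}
\tilde x_{A_\ell^c}\text{ has the product law given }\Fc_\ell,\text{ and also given }(\Fc_\ell,\omega_{\ell+1}).
\end{equation}

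\paragraph{Small sets reveal little of the certificate.}
Let $y_0=\sum_Ty_T$ be the orthogonal Efron--Stein decomposition under $\pi^p$. Here $y_T$ depends only on $x_T$ and has mean zero in each of these coordinates. Put $y^{(d)}=\sum_{|T|=d}y_T$ and $b_T=\E\|y_T\|_2^2$. We have $y^{(0)}=0$.

If a signed permutation $\Pi$ commutes with $H^TH$, then $H\Pi=QH$ for some orthogonal $Q$. Thus $\err(\Pi x,Qy)=\err(x,y)$, and $y_0(\Pi x)=Qy_0(x)$ by uniqueness of the least norm minimizer. The numbers $b_T$ are therefore invariant under a transitive group of permutations. So for every $i$,
\begin{equation}\label{equ:infl}
\sum_{|T|=d,\ T\ni i}b_T=\frac dp\,\E\|y^{(d)}\|_2^2.
\end{equation}

We now use the argument of Schramm and Steif \cite{SS10}. Let $d\ge1$, condition on $\Fc_\ell$, and view $y^{(d)}(\tilde x)$ as a function of the coordinates outside $A_\ell$. Its part of degree $d$ is the sum of the $y_T$ with $|T|=d$ and $T\cap A_\ell=\emptyset$. By \eqref{equ:fresh} and orthogonality,
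\[
\E\big[\|y^{(d)}(\tilde x)\|_2^2\mid\Fc_\ell\big]\ge\big\|\E[y^{(d)}(\tilde x)\mid\Fc_\ell]\big\|_2^2+\sum_{|T|=d,\ T\cap A_\ell=\emptyset}b_T.
\]
Taking expectations and using \eqref{equ:infl},
\begin{equation}\label{equ:ss}
\E\big\|\E[y^{(d)}(\tilde x)\mid\Fc_\ell]\big\|_2^2\le\E\sum_{|T|=d,\ T\cap A_\ell\ne\emptyset}b_T\le\frac{dk_\ell}p\,\E\|y^{(d)}\|_2^2.
\end{equation}

To sum over $d$, we smooth the certificate. Let $\alpha=\eps/32$, and obtain $x^\alpha$ from $x$ by resampling each coordinate independently with probability $\alpha$. Put
\[
y(x)=\E[y_0(x^\alpha)\mid x]=\sum_{d\ge1}(1-\alpha)^dy^{(d)}(x).
\]
For each fixed vector $v$, we have $\E[F(x^\alpha,v)\mid x]\le F(x,v)+2\alpha\|v\|_1$. So \eqref{equ:err} and Lemma \ref{lem:base} give
\begin{equation}\label{equ:smooth}
\E\err(x,y(x))\le2\alpha+C\sqrt\lambda.
\end{equation}
Let $\bar y_\ell=\E[y(\tilde x)\mid\Fc_\ell]$, so that $\bar y_0=0$ and $\bar y_J=y(\tilde x)$. By \eqref{equ:ss}, the triangle inequality and the Cauchy--Schwarz inequality,
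\begin{equation}\label{equ:mart}
\big(\E\|\bar y_\ell\|_2^2\big)^{1/2}\le\sqrt{\frac{k_\ell}p}\Big(\sum_{d\ge1}d(1-\alpha)^{2d}\Big)^{1/2}R\le\frac{K\sqrt{k_\ell}}\alpha.
\end{equation}

\paragraph{Summing over the scales.}
The point $u_\ell$ is a function of $\omega_\ell$, and $\E[\bar y_\ell-\bar y_{\ell-1}\mid\Fc_{\ell-1},\omega_\ell]=0$ by \eqref{equ:fresh}. Also, $\E\|\bar y_\ell-\bar y_{\ell-1}\|_2^2\le\E\|\bar y_\ell\|_2^2$. Hence \eqref{equ:levels} and \eqref{equ:mart} give
\[
\big|\E\langle y(\tilde x),Hz\rangle\big|=\Big|\sum_{\ell=1}^J\E\langle\bar y_\ell-\bar y_{\ell-1},Hz-u_\ell\rangle\Big|\le\frac{CK^2w\log N}{\alpha\lambda}.
\]
By \eqref{equ:err}, $-F(\tilde x,z)\le\err(\tilde x,y(\tilde x))-\langle y(\tilde x),Hz\rangle$. Combining this with \eqref{equ:couple} and \eqref{equ:smooth},
\[
\E Z\le\frac\eps{16}+C\sqrt\lambda\log^{3/2}N+\frac{CK^2\log N}{\alpha\lambda\Lambda}.
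\]
Take the constant in $\lambda$ small, and then the constant in $\Lambda$ large. The right side is then at most $\eps/8$. This proves \eqref{equ:goal} and completes the proof of Proposition \ref{pro:body}.\qed

\section{Conditions on the mask and the low rank matrix}

\subsection{Random low rank $L_0$ with particular masks}

In the \textbf{random orthogonal model}, the singular values are fixed, while $U$ and $V$ are uniformly distributed and independent of each other and of $\sign(S_0)$. Put $\bar r=r+\log N$. For fixed vectors $a,b$, concentration on the sphere gives
\begin{equation}\label{equ:haar}
\|U^Ta\|_2\le C\|a\|_2\sqrt{\bar r/m},\qquad|\langle a,Ub\rangle|\le C\|a\|_2\|b\|_2\sqrt{(\log N)/m}
\end{equation}
with probability at least $1-N^{-30}$. The same holds for $V$, with $n$ in place of $m$. A union bound gives
\[
\beta(U,H)^2\le\frac{C\bar r}m,\qquad\beta(V)^2\le\frac{C\bar r}n,\qquad\|H^TUV^T\|_\infty^2\le\frac{C\bar r\log N}{mn}.
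\]
Substituting these into \eqref{equ:inc} proves the following.

\begin{corollary}\label{cor:rank}
Let $H$ be admissible with constant $\Lambda$. Let $S_0$ follow the random sign model with $\rho\le\rho_*(H)-\delta$, and let $L_0$ follow the random orthogonal model with
\[
\bar r\le\frac{c\delta^2\min\{m,n\}}{\Lambda^2\log^2N}.
\]
Then \eqref{equ:p}, with the largest $\gamma$ allowed in \eqref{equ:inc}, separates $(S_0,L_0)$ stably with probability at least $1-2N^{-5}$.
\end{corollary}

For comparable $m,n,p$ and fixed $K,\delta$, the admissible rank has order $p/\log^{10}p$ in case (a) and $s/\log^3p$ in case (b).

\begin{example}[Fourier masks]
Let $H$ be the real orthogonal projection onto a symmetric set of $\alpha p$ frequencies of $\mathbb Z/p\mathbb Z$. With $G=H/\alpha$ and $K=1/\alpha$, case (a) asks only that the normalized columns have mutual coherence at most $\lambda$.

The freedom in $G$ also allows coherent columns. Keep each pair of frequencies $\pm\xi$ independently with probability $\alpha(\xi)\ge\alpha_0$, and let $G$ multiply each kept frequency by $1/\alpha(\xi)$. By Hoeffding's inequality, $\|I-G^TH\|_\infty\le C\alpha_0^{-1}\sqrt{(\log p)/p}$ with high probability. So Theorem \ref{thm:main} covers variable density sampling with any profile bounded below.
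\end{example}

\begin{example}[Two orthonormal bases]
Let $H=[I,\ Q]/\sqrt2$, where $Q$ is the normalized Walsh--Hadamard matrix. Swapping the two blocks commutes with $H^TH$, and so does translating one block while modulating the other. Thus $H$ is transitive, and $G=2H$ gives $\|I-G^TH\|_\infty=m^{-1/2}$. The null space contains vectors with $O(\sqrt p)$ nonzero entries, yet case (a) gives nearly linear rank at every fixed distance below $\rho_*(H)$.
\end{example}

\begin{example}[Gaussian masks]
Let $H$ be Gaussian, scaled to have norm $1$, with $m/p\to\alpha\in(0,1)$. With high probability, $K$ is bounded and $\ker(H)$ is $c_\alpha p$-spread \cite{K77}. By \cite{DT09,ALMT14}, $\rho_*(H)$ converges in probability to the solution $\rho$ of
\[
\alpha=\min_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\E(|g|-t)_+^2\big\},\qquad g\sim N(0,1).
\]
For $n$ comparable to $p$, this Donoho--Tanner density is therefore the exact threshold of \eqref{equ:p} at every rank $o(p/\log^3p)$.
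\end{example}

\subsection{Blurring masks}

For a mask that suppresses only a few frequencies, Proposition \ref{pro:dual} applies directly, with no bound on $\|H^\dagger\|$.

\begin{corollary}\label{cor:blur}
Let $H$ be a circular convolution with $\|H\|\le1$. Suppose that at most a fraction $c\delta^2/\log N$ of its singular values are below $1/K$. Then Theorem \ref{thm:main}(i) holds with $\Lambda=K$ for every $\rho\le1-\delta$.
\end{corollary}
\begin{proof}
Let $P_0$ be the projection onto the frequencies with response below $1/K$ in modulus. Inverting the other frequencies gives $G$ with $\|G\|\le K$ and $H^TG=I-P_0$. Take $y(x)=Gx$, so that $\sigma=K$ and $R_0=K\sqrt p$ are valid bounds. The rows of $P_0$ and of $H^TUU^TG$ have Euclidean norm at most $c\delta/\sqrt{\log N}$. Hoeffding's inequality gives \eqref{equ:good} with $\eta=N^{-20}$.
\end{proof}

Consider a fixed nonzero one dimensional filter whose frequency response is rational, with no poles on the unit circle. The response has finitely many zeros, each of finite order. So Corollary \ref{cor:blur} holds with $K=(\delta^{-2}\log N)^{O(1)}$ once $p\gg\delta^{-2}\log N$. This includes the filter $[1,1]$ and the periodized EDA kernel from \cite{CW25}. For these masks and $n$ comparable to $p$, \eqref{equ:p} handles every fixed density below $1$ at nearly linear rank, without preconditioning.

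\subsection{The conditions on the mask cannot be dropped}

The next example shows that the rank in case (b) is optimal up to logarithms. It also shows that case (a) is false without transitivity.

\begin{proposition}\label{pro:lower}
Let $k$ be a sufficiently large multiple of $8$, let $b\ge C\log k$ be an integer, and let $p=k(b+1)$. There is a mask $H$ with $p-7k/8$ orthonormal rows such that:
\begin{enumerate}[(1)]
\item $\rho_*(H)\ge1/2$, and $\ker(H)$ is $ck$-spread;
\item some $G$ with $\|G\|\le8$ satisfies $\|I-G^TH\|_\infty\le C(\sqrt{(\log k)/k}+1/b)$;
\item if $S_0$ follows the random sign model with density $1/4$, then with probability at least $1-e^{-cn}$, $(S_0,L_0)$ is not an optimizer of \eqref{equ:p} for any $\gamma>0$ and any $L_0$ of rank above $512k$.
\end{enumerate}
\end{proposition}
\begin{proof}
With high probability, a random subspace $\mathcal N\subset\R^k$ of codimension $k/8$ is $ck$-spread \cite{K77} and satisfies $\|P_{\mathcal N}-\frac78I\|_\infty\le C\sqrt{(\log k)/k}$. Fix such a subspace. Split the $p$ coordinates into a head of size $k$ and $k$ blocks of size $b$. For $z\in\R^k$, let $\Psi z\in\R^p$ equal $z$ on the head and $4z_a/b$ on every coordinate of block $a$. Choose $H$ with orthonormal rows and $\ker(H)=\Psi\mathcal N$.

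We have $\|\Psi z\|_1=5\|z\|_1$ and $\Psi^T\Psi=(1+16/b)I$, so the null space is $ck$-spread. Let $x\sim\pi_{1/2}^p$. With probability at least $1/2$, in every block the number of zeros exceeds the absolute value of the sum by at least $b/4$. Then $F(x,\Psi z)\ge0$ for all $z$, so $x$ solves \eqref{equ:bp}. This proves (1).

Next, $H^TH=I-\Psi P_{\mathcal N}\Psi^T/(1+16/b)$ is entrywise within $C(\sqrt{(\log k)/k}+1/b)$ of $D=\mathrm{diag}(\frac18I_k,I_{kb})$. So $G=HD^{-1}$ proves (2).

For (3), suppose that $(S_0,L_0)$ is optimal. Then there is $Q\in\partial\|L_0\|_*$ with $H^TQ=\gamma[v_1,\dots,v_n]$ and $v_j\in\partial\|x_j\|_1$, where $x_j$ is the $j$th column of $\sign(S_0)$. Since $P_\Tc(Q)=UV^T$ and $H^T$ is an isometry,
\begin{equation}\label{equ:rank}
r\le\|Q\|_F^2\le\gamma^2pn.
\end{equation}

Let $\bar v_j\in\R^k$ be the vector of block averages of $v_j$. As $v_j\perp\ker(H)$, the head of $v_j$ plus $4\bar v_j$ lies in $\mathcal N^\perp$. Let $T$ be the support of $x_j$ in the head, and let $d_j$ be the distance from $(x_j)_T$ to the restriction of $\mathcal N^\perp$ to $T$. Then $4\|\bar v_j\|_2\ge d_j$. Averaging over the signs gives $\E d_j^2\ge k/4-k/8$. The $d_j^2$ are independent and at most $k$, so $\sum_jd_j^2\ge nk/16$ with probability at least $1-e^{-cn}$.

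The $k\times n$ matrix with columns $\gamma\sqrt b\,\bar v_j$ has spectral norm at most $\|H^TQ\|\le1$. Its squared Frobenius norm is therefore at most $k$. Hence $\gamma^2bn\le256$, and \eqref{equ:rank} gives $r\le256p/b\le512k$.
\end{proof}

\subsection{An arbitrary mask}

In Proposition \ref{pro:lower}, all certificates are large in a few common directions. A preconditioner built from their covariance reduces this effect for every mask. We use the video model $M_0=H(B_0+S_0)$.

\begin{theorem}\label{thm:all}
Let $H$ be any matrix of rank $k$, let $\rho\le1-\delta$, and let $n\ge\sqrt p\log N$. There is $W\in\R^{k\times m}$, depending only on $H$ and $\rho+\delta$, with the following property. Let $S_0$ follow the random sign model with density $\rho$. Let $L_0=HB_0$, where $B_0\in\R^{p\times n}$ follows the random orthogonal model with
\[
\bar r\le\frac{c\delta^2k}{\sqrt p\log N}.
\]
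Then \eqref{equ:p} with mask $WH$, data $WM_0$ and $\gamma=cn^{-1/2}p^{-1/4}$ separates $(S_0,WL_0)$ stably with probability at least
\[
1-\frac{30n}\delta\,\eta_H(\rho+\delta)-N^{-5}.
\]
Conversely, for every choice of $W$ and $\gamma$, the probability of recovery is at most $(1-\eta_H(\rho))^n$.
\end{theorem}
\begin{proof}
The converse follows as in Theorem \ref{thm:main}(ii), since $\ker(WH)\supset\ker(H)$.

For the first claim, let $H=U_H\Sigma_HV_H^T$ be a reduced SVD. After multiplying by $\Sigma_H^{-1}U_H^T$, we may assume that $m=k$ and $HH^T=I$. The column space of $L_0$ is then uniformly distributed in $\R^k$. Let $U$ be a uniform orthonormal basis of it. It is independent of the right singular vectors $V$ of $B_0$.

Let $y(x)$ be the least norm certificate of $x$, or $0$ if there is none. This map is odd and $\|y(x)\|_2\le\sqrt p$. For $x\sim\pi_{\rho+\delta}^p$, put
\[
\Gamma=\E\,y(x)y(x)^T,\qquad W=(I+\Gamma)^{1/4},\qquad y'=W^{-1}y.
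\]
Whenever $y(x)$ is a certificate for $H$, $y'(x)$ is one for $WH$. Moreover,
\[
\|y'\|_2\le\sqrt p,\qquad\|\E\,y'y'^T\|\le\|\Gamma\|^{1/2}\le\sqrt p,\qquad\|W^2h_i\|_2^2=\|h_i\|_2^2+\E\langle h_i,y\rangle^2\le2.
\]

By a union bound and Markov's inequality, the following holds with probability at least $1-N^{-11}$ over $U$. The first estimate in \eqref{equ:haar} is valid for all $a=W^2h_i$, and for $a=y(x)$ outside a set of $x$ of probability at most $N^{-15}$. The projection onto the column space of $WL_0$ is $P=WU(U^TW^2U)^{-1}U^TW$. Since $U^TW^2U\succeq I$, for these $x$ we get
\begin{align*}
|\langle Wh_i,Py'(x)\rangle|&\le\|U^TW^2h_i\|_2\|U^Ty(x)\|_2\le C\bar r\sqrt p/k\le\eps/2,\\
\|PWh_i\|_2&\le\|U^TW^2h_i\|_2\le C\sqrt{\bar r/k}.
\end{align*}

The polar factor of $WL_0$ is $U'V^T$, where $U'U'^T=P$ and $U'$ is independent of $V$. By \eqref{equ:haar} for $V$, with probability at least $1-N^{-11}$,
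\[
\beta(V)^2\le\frac{C\bar r}n,\qquad\|(WH)^TU'V^T\|_\infty\le C\sqrt{\frac{\bar r\log N}{kn}}\le\eps\gamma.
\]
Proposition \ref{pro:dual} now applies to $WH$ and $y'$, with $\sigma^2=R_0=\sqrt p$ and $\eta=\eta_H(\rho+\delta)+N^{-15}$.
\end{proof}

\section*{Appendix}

\begin{lemma}\label{lem:ball}
Let $\xi$ be a finite sum of independent centered random variables, each bounded by $t$ in absolute value. Then $\Pr(|v+\xi|\le t)\le Ct/|v|$ for every $v\ne0$.
\end{lemma}
\begin{proof}
We may assume that $|v|>2t$ and $\sigma^2=\E\xi^2>0$. The third absolute moments of the summands add up to at most $t\sigma^2$. The nonuniform Berry--Esseen inequality \cite{Bi66} therefore gives, for a standard normal $g$ and every real $a$,
\[
|\Pr(\xi\le a)-\Pr(\sigma g\le a)|\le\frac{Ct\sigma^2}{(\sigma+|a|)^3}.
\]
On the interval $[-v-t,-v+t]$ we have $|a|\ge|v|/2$. There the right side is at most $Ct/|v|$, and the density of $\sigma g$ is at most $C/|v|$. The claim follows.
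\end{proof}

\end{document}
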